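# Laplacian Spectral Series of Smooth Graphons with Increasing Degree: Scaling Limit and Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph spectral series were recently proposed on the premise that the Fourier spectrum of a graph signal behaves like a rough time series. The limit theorems available for them see only finitely many Fourier coefficients and cannot test this premise. We determine the bulk scaling limit for the Laplacian of a graph sampled from a $C^2$ graphon with values in $(0,1)$ whose degree function has positive derivative. For a Lipschitz signal, away from the two ends of the spectrum and a countable exceptional set, every Fourier coefficient factors up to a polynomially small error. One factor is a deterministic envelope. The other is random and common to all signals, and the local empirical statistics of its modulus converge to those of a nonconstant stationary sequence built from an explicit infinite random matrix. On compact intervals avoiding the ends and the exceptional set, the signature of the absolute spectral series, anchored at zero, converges in probability to a deterministic limit. Unless the envelope vanishes identically, the series itself has no limit, and the limiting signature is not the anchored signature of any continuous function of bounded variation.

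**Index Terms.** Graph signal processing, graph spectral series, graphon Laplacian, signature, random matrices

## I. Introduction

Graph signal processing (GSP) studies data on a graph through the graph Fourier transform (GFT), the expansion of a signal in the eigenbasis of a shift operator [1]. Much of the theory concerns bandlimited signals, whose energy lies in a few coefficients. Many observed signals instead spread their energy erratically over all frequencies.

Ji, Dai, Evangelidis, Jian, Rauscher and Schell [2] proposed to read such a spectrum as a rough time series. They interpolate the ordered coefficients into a *graph spectral series* and use its path signature as a feature. Guided by the passage from random walk to Brownian motion, they ask what this series becomes as the graph grows.

Their convergence results [2, Theorems 3 and 4] use partitions that place a bounded number of coefficients in each interval $[0,t]$ with $t<1$. The limit is identified for the adjacency matrix, under a spectral separation assumption. Their experiments use the Laplacian, the uniform partition and linear interpolation, so that every interval contains a positive fraction of all coefficients. Capturing the high indices and relaxing the separation assumption are left open in [2].

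We treat the configuration of those experiments, for graphs sampled from a smooth graphon with increasing degree function. The answer has the form
$$\widehat{\mathbf x}_n(k)\approx \widehat x(k/n)\,\xi_{n,k}.$$
The *envelope* $\widehat x$ is a deterministic transform of the signal. The factor $\xi_{n,k}$ does not depend on the signal and keeps fluctuating from one index to the next as $n\to\infty$. Borrowing a term from coherent imaging, we call it the *speckle*.

Earlier convergence results for the GFT concern isolated eigenvalues of the adjacency operator [3], [4]. For the Laplacian, the essential spectrum of the limit operator is the range of the degree function, and consistency of eigenvectors is known outside this range [5]. The Laplacian eigenvalues follow the degree function [6]. Localization of Laplacian eigenvectors on nodes of similar degree was studied numerically and perturbatively in [7].

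Our setting resembles the Rosenzweig–Porter model, a diagonal matrix plus an independent random matrix, at the critical coupling where off-diagonal entries are comparable to the level spacing. The eigenvalue crossover in its unitary version was computed in [8], and rigorous eigenvector results include [9]–[11]. A diagonal matrix plus a rank-one term is analyzed in [12]. In our problem the diagonal is a function of the off-diagonal entries, and the mean of those entries may have infinite rank. We also need the joint law of consecutive Fourier coefficients.

Section II fixes the model. Section III constructs the envelope and the speckle, Section IV states the limit theorems, and Section V concludes. The appendices contain the proofs.

Under Assumption 1 below, and for Lipschitz signals, we make three *main contributions*:

- We prove the factorization simultaneously for all coefficients in a compact interval of regular frequencies. All but countably many frequencies are regular.
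- We identify the limiting empirical law of consecutive absolute coefficients over the whole spectrum. It is that of a stationary sequence modulated by the envelope.
- On compact intervals of regular frequencies, we compute the limit of the anchored signature. For a known graphon, it determines the modulus of the envelope.

*Scope of the work.* The results concern dense graphs, the combinatorial Laplacian and the signature of a single signal. Graphons of constant degree are excluded. For Erdős–Rényi graphs, the bulk Laplacian eigenvectors are delocalized [13], which is a different regime. The unclipped signature is not treated at the two ends of the spectrum or at exceptional frequencies.

## II. Preliminaries

### A. Sampled graphs and their spectral series

Let $W:[0,1]^2\to[0,1]$ be a symmetric function, with degree function $d(t)=\int_0^1W(t,s)\,ds$. The following is assumed throughout.

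**Assumption 1.** $W$ is $C^2$, $0<W<1$ on $[0,1]^2$, and $d'>0$ on $[0,1]$.

This is an open condition in $C^2$. Strict monotonicity of $d$ is a common identifiability condition in graphon estimation [14]. We write $p(t)=W(t,t)$ and $\rho(t)=1/d'(t)$.

Let $s_1,s_2,\ldots$ be independent and uniform on $[0,1]$. Given these positions, join each pair of distinct nodes $j,l$ independently with probability $W(s_j,s_l)$. The graph on the first $n$ nodes has adjacency matrix $A$, degrees $D_j$ and Laplacian $L=\operatorname{diag}(D)-A$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $L$, and let $\mathbf u_1,\ldots,\mathbf u_n$ be any corresponding real orthonormal eigenbasis.

For a function $\phi$, put $\phi^{(n)}=(\phi(s_j))_{j\le n}$. A *signal* is a real Lipschitz function $x$ on $[0,1]$. Its sample $\mathbf x_n=x^{(n)}$ has GFT $\widehat{\mathbf x}_n(k)=\mathbf u_k^\top\mathbf x_n$. Its *absolute spectral series* [2] is the piecewise linear function with
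$$f_n\Big(\frac{k-1}{n-1}\Big)=|\widehat{\mathbf x}_n(k)|,\qquad 1\le k\le n.$$
No normalizing factor is applied. The symbol $^\top$ never involves conjugation, and $\mathrm i=\sqrt{-1}$.

### B. Signatures

Let $BV(J)$ denote the continuous functions of bounded variation on $J=[t_0,t_1]$, and let $V(f;J)$ be the total variation. The signature $\mathbf s_f$ is the collection of iterated integrals of the path $(f(t),t)$ [15]. We write it as a formal series in noncommuting letters $\mathsf X$ and $\mathsf T$, one for each coordinate.

The *anchored signature* is the signature of the same path, extended by straight segments to start at $(0,t_0)$ and end at $(0,t_1)$. By Chen's identity it equals
$$\mathbf s_f^\circ=e^{f(t_0)\mathsf X}\,\mathbf s_f\,e^{-f(t_1)\mathsf X}.\tag{1}$$
Anchoring removes the special role of the two endpoint values, which are not averaged.

## III. The envelope and the speckle

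### A. The envelope of a signal

The graphon Laplacian is the self-adjoint operator $\mathcal L=d-T_W$ on $L^2([0,1])$, where $T_W$ has kernel $W$. It is an instance of the Friedrichs–Faddeev model, and the construction in this subsection is the classical one from scattering theory [16, Ch. 4].

Let $\mathrm{Lip}$ be the Banach space of complex Lipschitz functions on $[0,1]$. For $t\in(0,1)$, define
$$P_t(\phi)=\mathrm{p.v.}\!\int_0^1\frac{\phi(s)\,ds}{d(s)-d(t)},\qquad Q_t(\phi)=P_t(\phi)+\mathrm i\pi\rho(t)\phi(t),\tag{2}$$
and $(\mathcal K_t\phi)(s)=Q_t(W(s,\cdot)\phi)$. We call $t$ *regular* if $I-\mathcal K_t$ is invertible on $\mathrm{Lip}$, and denote the set of regular points by $\mathcal R$.

**Definition 1.** For $t\in\mathcal R$, put $y_t=(I-\mathcal K_t)^{-1}x$ and $y_t^W=(I-\mathcal K_t)^{-1}W(\cdot,t)$. The *phase* $\theta$ and the *envelope* $\widehat x$ are given by
$$e^{2\mathrm i\theta(t)}=1+2\mathrm i\pi\rho(t)\,y^W_t(t),\qquad \widehat x(t)=e^{-\mathrm i\theta(t)}y_t(t).\tag{3}$$

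**Proposition 1.**

(a) $\mathcal R$ is open and contains every $t\in(0,1)$ for which $d(t)$ is not an eigenvalue of $\mathcal L$. Thus $[0,1]\setminus\mathcal R$ is countable.

(b) The phase can be chosen real and continuous. With this choice, $\widehat x$ is real and locally $\frac12$-Hölder on $\mathcal R$.

(c) On $d(\mathcal R)$, the spectral measure of $\mathcal L$ at $x$ is the image of $\widehat x(t)^2dt$ under $d$. If $\Pi$ projects onto the closed span of the eigenfunctions of $\mathcal L$, then
$$\int_0^1\widehat x(t)^2dt=\|x-\Pi x\|_{L^2}^2.\tag{4}$$

**Example 1.** Let $W(s,t)=\beta(s)\beta(t)$, where $\beta\in C^2$, $0<\beta<1$ and $\beta'>0$. Then $\mathcal K_t$ has rank one, and $1-Q_t(\beta^2)=-\beta(t)Q_t(\beta)\ne0$. Hence $\mathcal R=(0,1)$ and
$$|\widehat x(t)|=\frac1{|Q_t(\beta)|}\left|\int_0^1\beta(s)\frac{x(s)-x(t)}{d(s)-d(t)}\,ds\right|.$$
An eigenfunction must be proportional to $\beta/(d-\lambda)$, with $\lambda$ outside the range of $d$ and $\int\beta^2/(d-\lambda)=1$. By monotonicity the only solution is $\lambda=0$, which gives the constants. The envelope therefore carries the entire variance of $x$.

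### B. The speckle sequence

Fix $\rho>0$, $p\in(0,1)$ and $\theta\in\mathbb R$, and put $\alpha=\sin\theta/(\pi\rho)$. Independently for each $q\in\mathbb Z$, create a Poisson$(\rho)$ number of nodes with *label* $q$. Join each pair of nodes independently with probability $p$. We call this labeled graph the *local model*.

For $K$ a power of two, let $V_K$ be the labeled graph induced on the nodes with $|q_j|\le K$, and let $A_K$ be its adjacency matrix. Define
$$\begin{aligned}
H_K&=\operatorname{diag}(q)-A_K+p\mathbf 1\mathbf 1^\top, & R_K&=(H_K-\mathrm i)^{-1},\\
\mu_K&=\mathbf 1^\top R_K\mathbf 1/(\pi\rho), & \Delta_K&=\cos\theta-\mu_K\sin\theta,\\
h_K&=R_K\mathbf 1/\Delta_K, & \Gamma_K&=R_K+\alpha\,h_K(R_K\mathbf 1)^\top.
\end{aligned}\tag{5}$$
If $V_K$ is nonempty, then $\pi\rho\operatorname{Im}\mu_K=\|R_K\mathbf 1\|^2>0$, so $\Delta_K\ne0$. Vectors and matrices are extended by zero to all other nodes. When $\cos\theta\ne0$, the Sherman–Morrison formula gives
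$$\Gamma_K=\Big(H_K-\frac{\tan\theta}{\pi\rho}\mathbf 1\mathbf 1^\top-\mathrm i\Big)^{-1},\qquad h_K=\frac{\Gamma_K\mathbf 1}{\cos\theta}.\tag{6}$$

**Proposition 2.**

(a) Almost surely, $\Gamma_K\to\Gamma$ in Hilbert–Schmidt norm and $h_K\to h$ in $\ell^2$. All moments of $\|\Gamma\|_{\rm HS}+\|h\|$ are bounded, locally uniformly in the parameters.

(b) Almost surely, $\Gamma=\sum_{k\in\mathbb Z}\mathbf v_k\mathbf v_k^\top/(\nu_k-\mathrm i)$. Here the $\mathbf v_k$ are real and orthonormal, the real numbers $\nu_k$ are strictly increasing, and $\nu_k\to\pm\infty$ as $k\to\pm\infty$.

(c) Define the *marks* $\zeta_k=|(\nu_k-\mathrm i)\mathbf v_k^\top h|$. With positive probability, there is $k$ such that $|\nu_k|<1$ and $\zeta_k,\zeta_{k+1},\zeta_{k+2}$ are not all equal.

**Definition 2.** Let $\chi(\nu)=\max(1-|\nu|,0)$. For $t\in\mathcal R$, take the local model with parameters $\rho(t),p(t),\theta(t)$. The *speckle sequence* $(Z^t_k)_{k\ge0}$ consists of its marks, read from a typical eigenvalue:
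$$\mathbb E\,\Psi(Z_0^t,\ldots,Z_r^t)=\frac1{\rho(t)}\,\mathbb E\sum_k\chi(\nu_k)\,\Psi(\zeta_k,\ldots,\zeta_{k+r}).\tag{7}$$

Theorem 2 shows that (7) defines a probability law for almost every $t$.

## IV. Convergence of graph spectral series in the bulk

### A. The intuitive picture

The $n$ degrees spread over a range of order $n$. About $\rho(t)$ nodes therefore have any given degree near $nd(t)$, and a single edge is as large as the spacing between degrees. An eigenvector with eigenvalue near $nd(t)$ mixes a few such nodes. They all have latent position close to $t$, and together they look like the local model.

A distant node $j$ carries an amplitude of order $1/(D_j-nd(t))$. These amplitudes hold little energy, but their sum against a smooth signal is a principal value integral of order one. The near nodes thus produce the speckle, while the distant nodes shape the envelope and the phase.

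### B. The convergence theorems

**Theorem 1 (Factorization).** Suppose Assumption 1 holds, and let $J\subset\mathcal R$ be a compact interval. There are real random variables $\xi_{n,k}$, not depending on the signal, with the following property. For every signal $x$ and every $\epsilon>0$, almost surely for all large $n$,
$$\big|\widehat{\mathbf x}_n(k)-\widehat x(k/n)\,\xi_{n,k}\big|\le n^{-1/50}\quad\text{and}\quad|\xi_{n,k}|\le n^\epsilon\qquad\text{whenever }k/n\in J.$$

**Theorem 2 (Stationary limit).** Suppose Assumption 1 holds.

(a) For almost every $t$, formula (7) defines a stationary sequence with all moments finite, $\mathbb E(Z_0^t)^2=1$ and $\mathbb P(Z_0^t\ne Z_1^t)>0$.

(b) Let $x$ be a signal, $r\ge0$ an integer, $J\subseteq[0,1]$ an interval, and $\Phi$ a bounded continuous function on $[0,1]\times[0,\infty)^{r+1}$. Then, in probability,
$$\frac1n\sum_{\substack{k/n\in J\\ k\le n-r}}\Phi\Big(\frac kn,|\widehat{\mathbf x}_n(k)|,\ldots,|\widehat{\mathbf x}_n(k+r)|\Big)\longrightarrow\int_J\mathbb E\,\Phi\big(t,|\widehat x(t)|Z_0^t,\ldots,|\widehat x(t)|Z^t_r\big)\,dt.\tag{8}$$

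(c) If $J\subset\mathcal R$ is compact, then (8) also holds for continuous $\Phi$ of polynomial growth.

For integers $b\ge0$, put
$$M_b(t)=\int_0^1\mathbb E\big((1-v)Z_0^t+vZ_1^t\big)^b\,dv,\qquad \mathsf Y_0=\mathsf T,\qquad \mathsf Y_{b+1}=\mathsf X\mathsf Y_b-\mathsf Y_b\mathsf X.$$
The functions $M_b$ depend only on $W$.

**Theorem 3 (Signature limit).** Suppose Assumption 1 holds. Let $x$ be a signal and $J=[t_0,t_1]\subset\mathcal R$, with $t_0<t_1$. Let the formal series $\mathcal U(t)$ solve
$$\mathcal U'(t)=\mathcal U(t)\sum_{b\ge0}\frac{|\widehat x(t)|^bM_b(t)}{b!}\,\mathsf Y_b,\qquad\mathcal U(t_0)=1.\tag{9}$$

(a) Every coordinate of the anchored signature of $f_n$ on $J$ converges in probability to the same coordinate of $\mathcal U(t_1)$.

(b) Given $W$ and $J$, the limit $\mathcal U(t_1)$ determines $|\widehat x|$ on $J$.

(c) Suppose $\widehat x\not\equiv0$ on $J$. Then, in probability,
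$$\frac{V(f_n;J)}n\longrightarrow\int_J|\widehat x(t)|\,\mathbb E|Z_1^t-Z_0^t|\,dt>0.$$
No fixed subsequence of $(f_n)$ converges in $L^2(J)$ with positive probability, and $\mathcal U(t_1)\ne\mathbf s_f^\circ$ for every $f\in BV(J)$.

**Remark 1.** For a clipped series $\min(f_n,C)$, Theorem 2(b) applies on all of $[0,1]$. The proof of Theorem 3(a) then gives convergence of the anchored signature over the whole spectrum, with the moments in (9) replaced by their clipped versions.

**Corollary 1.** Suppose Assumption 1 holds, and let $x$ be a signal.

(a) For any sets $S_n$ of $o(n)$ frequencies, possibly random,
$$\frac1n\sum_{k\notin S_n}\widehat{\mathbf x}_n(k)^2\ge\|x-\Pi x\|_{L^2}^2-o_{\mathbb P}(1).$$

(b) Give the eigenvectors independent uniform signs, and let $J=[t_0,t_1]\subset\mathcal R$. The process $n^{-1/2}\sum_{nt_0<k\le nt}\widehat{\mathbf x}_n(k)$, linearly interpolated, converges in law in $C(J)$ to $\int_{t_0}^t\widehat x\,d\mathcal B$, where $\mathcal B$ is a Brownian motion.

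*Intuitions and implications.* A rough spectrum does not require a rough signal. In Example 1, every nonconstant signal fails to be bandlimited, however smooth it is. The roughness comes from the graph, and it persists under any convention for eigenvector signs because Theorem 2 concerns moduli.

Theorem 3 also supports the use of signatures across graphs. Two large graphs sampled independently from $W$, possibly of different sizes, give nearly the same truncated anchored signature on $J$, although their spectral series have no limit.

## V. Conclusions

For smooth graphons with increasing degree, the time-series picture of [2] holds in a precise form. In its local statistics, the bulk Laplacian spectrum of a Lipschitz signal is a stationary sequence modulated by a deterministic envelope. The anchored signature averages out the fluctuations and retains the modulus of the envelope.

*Future work.* Three questions remain open here.

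- If $d$ is not monotone, several latent positions share each degree. We expect a vector-valued speckle.
- The unclipped signature on all of $[0,1]$ requires an analysis of the spectral edges.
- We have not determined the fluctuations of the signature around its limit.

## Appendix A: Proof of the envelope properties

*Proof of Proposition 1.* Step 1. For $\eta>0$, let $Q_t^\eta(\phi)=\int\phi/(d-d(t)-\mathrm i\eta)$, and define $\mathcal K_t^\eta$ accordingly. After the substitution $e=d(s)$, the Plemelj–Privalov estimates for Cauchy integrals give three facts, locally uniformly in $t\in(0,1)$. The functional $Q_t$ is bounded on the Hölder space $C^{1/2}$. In the norm dual to $\mathrm{Lip}$, we have $Q_t^\eta\to Q_t$ as $\eta\downarrow0$. In the same norm, $t\mapsto Q_t$ is $\frac12$-Hölder.

The map $s\mapsto W(s,\cdot)$ is Lipschitz with values in $\mathrm{Lip}$. Hence $\mathcal K_t$ maps $C^{1/2}$ boundedly into $\mathrm{Lip}$, and so is compact on $\mathrm{Lip}$. It is also locally $\frac12$-Hölder in $t$ and is the norm limit of $\mathcal K^\eta_t$. In particular, $\mathcal R$ is open.

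Step 2. By symmetry of $W$, the number $Q_t^\eta(y\,\overline{\mathcal K_t^\eta y})$ is real. Letting $\eta\downarrow0$, we find that $(I-\mathcal K_t)y=\phi$ implies
$$\operatorname{Im}Q_t(\overline\phi\,y)=\pi\rho(t)|y(t)|^2.\tag{10}$$
If $t\in(0,1)\setminus\mathcal R$, the Fredholm alternative gives $y\ne0$ with $y=\mathcal K_ty$. By (10), $y(t)=0$. Then $y/(d-d(t))$ is a bounded eigenfunction of $\mathcal L$ with eigenvalue $d(t)$. This proves (a).

Step 3. Put $\kappa=y_t^W(t)=p(t)+Q_t(W(t,\cdot)y_t^W)$. By (10), $\operatorname{Im}\kappa=\pi\rho|\kappa|^2$, so $|1+2\mathrm i\pi\rho\kappa|=1$. Thus $\theta$ can be chosen real and continuous, and $\kappa=e^{\mathrm i\theta}\alpha$. Conjugating the equation for $y_t$ gives
$$(I-\mathcal K_t)\overline{y_t}=x-2\mathrm i\pi\rho\,\overline{y_t(t)}\,W(\cdot,t).$$
Applying the inverse and evaluating at $t$ yields $y_t(t)=e^{2\mathrm i\theta}\overline{y_t(t)}$. So $\widehat x$ is real. Hölder continuity follows from Step 1, which proves (b).

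Step 4. Locally uniformly on $\mathcal R$,
$$\langle x,(\mathcal L-d(t)-\mathrm i\eta)^{-1}x\rangle=Q_t^\eta\big(x\,(I-\mathcal K^\eta_t)^{-1}x\big)\to Q_t(xy_t).$$
By (10) and Stieltjes inversion, the spectral measure has density $\rho(t)\widehat x(t)^2$ at $d(t)$. Since $T_W$ is compact, the essential spectrum of $\mathcal L$ is $[d(0),d(1)]$. The spectrum outside $d(\mathcal R)$ is therefore countable, and (4) follows. ∎

We record one more identity. For nonreal $\mu$, put $\Delta=\cos\theta-\mu\sin\theta$ and
$$\tilde y=y_t+\pi\rho\,(\mu-\mathrm i)\,\frac{\widehat x(t)}{\Delta}\,y_t^W.\tag{11}$$
Direct substitution, using $\kappa=e^{\mathrm i\theta}\alpha$, gives
$$\tilde y(t)=\frac{\widehat x(t)}\Delta,\qquad \tilde y(s)-P_t\big(W(s,\cdot)\tilde y\big)-\pi\rho\mu\,W(s,t)\,\tilde y(t)=x(s).\tag{12}$$

## Appendix B: A truncation lemma

An event holds *with overwhelming probability* (w.o.p.) if, for every $C$, its complement has probability at most $K^{-C}$ for large $K$. Following [17], we write $X\prec Y$ or $X=O_\prec(Y)$ if, for each $\epsilon>0$, $|X|\le K^\epsilon Y$ w.o.p. Unmarked norms are Euclidean or operator norms.

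For each $K$, consider a random finite set with integer labels $|q_j|\le K^{11}$. Let $B$ be a random real symmetric matrix on this set, with entries in $[-1,1]$. Let $\sigma$ be a bounded real number, and let $\mathcal F$ be a family of vectors with uniformly bounded entries. Put
$$N=\{j:|q_j|\le K\},\quad F=N^c,\quad H=\operatorname{diag}(q)-B,\quad w=\operatorname{diag}(1+|q_j|),$$
and write $\|X\|_w=\|w^{1/2}Xw^{1/2}\|$ for matrices. We use the following hypotheses.

- **(H1)** $\max_q\#\{j:q_j=q\}\prec1$.
- **(H2)** For each $\delta\in(0,1]$ and $\eta=K^\delta$, $\ \max_{j\ne j'}\big|\sum_lB_{jl}B_{lj'}/(\eta+|q_l|)\big|\prec\eta^{-1/2}$.
- **(H3)** $\max_{j,j'\in N}\big|\sum_{l\in F}B_{jl}B_{lj'}/q_l-\sigma\delta_{jj'}\big|\prec K^{-1/2}$.
- **(H4)** $\max_{j\in N,\,\phi\in\mathcal F}\big|\sum_{l\in F}B_{jl}\phi_l/q_l\big|\prec K^{-1/2}$.

**Lemma 1.** Assume (H1)–(H4). Put $G^0=(H+\sigma-\mathrm i)^{-1}$ and $R=(H_{NN}-\mathrm i)^{-1}$.

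(a) $\|G^0\|_w+\|R\|_w\prec1$.

(b) Simultaneously for $\phi,\psi\in\mathcal F$,
$$\|G^0-R\|_{\rm HS}+\|G^0\phi-R\phi\|+\Big|\psi^\top G^0\phi-\psi^\top R\phi-\sum_{l\in F}\frac{\psi_l\phi_l}{q_l}\Big|\prec K^{-1/4}.$$

(c) Suppose also that, for some $c>0$ and each $\delta\in(0,1]$, w.o.p. at least $cK^\delta$ nodes have $|q_j|\le K^\delta$. Then $\|R\mathbf 1\|^{-1}\prec1$.

The conclusions are uniform over any class of models for which the hypotheses are uniform.

*Proof.* By (H1), $\sum_jw_j^{-1}\prec1$. Consequently,
$$\|w^{-1/2}\phi\|\prec\|\phi\|_\infty,\qquad\|\phi\|_1\prec\|w^{1/2}\phi\|,$$
$$\|X\|_{\rm HS}\prec\|X\|_w,\qquad\|w^{-1/2}Xw^{-1/2}\|\prec\max_{j,l}|X_{jl}|.$$
We use these bounds without further comment.

Step 1. Let $\eta=K^\delta$, $\omega=\operatorname{diag}(\eta+|q_j|)$ and $M=\omega^{-1/2}B\omega^{-1/2}$. The diagonal entries of $M^2$ are $O_\prec(\eta^{-1})$. By (H2), its off-diagonal part has Hilbert–Schmidt norm $O_\prec(\eta^{-1/2})$. Hence $\|M\|\prec\eta^{-1/4}$. For $G_\eta=(H-\mathrm i\eta)^{-1}$, a Neumann series gives
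$$\big\|\omega^{1/2}\big(G_\eta-\operatorname{diag}(q-\mathrm i\eta)^{-1}\big)\omega^{1/2}\big\|\prec\eta^{-1/4}.\tag{13}$$
The same holds for every principal submatrix of $H$. In particular, w.o.p., $\|\omega^{1/2}G_\eta\omega^{1/2}\|\le2$ and $\|\omega^{1/2}G_\eta\|\le2\eta^{-1/2}$.

With $a=\mathrm i-\sigma-\mathrm i\eta$, the resolvent identity reads
$$G^0=G_\eta+aG_\eta^2+a^2G_\eta G^0G_\eta.$$
Since $\|G^0\|\le1$, we get $\|G^0\|_w\le C\eta$ w.o.p. The same argument applies to $R$. As $\delta$ is arbitrary, (a) follows.

Step 2. Let $G_F=(H_{FF}+\sigma-\mathrm i)^{-1}$. For $\eta=K$, we have $w\le\omega\le2w$ on $F$. The bound on $M$ and a Neumann series give
$$\|G_F-\operatorname{diag}(q_F)^{-1}\|_w\prec K^{-1/4}.\tag{14}$$
Put $E=B_{NF}G_FB_{FN}-\sigma$. By (14) and (H3), $\|w^{-1/2}Ew^{-1/2}\|\prec K^{-1/4}$. The Schur complement formula gives $G^0_{NN}=(R^{-1}-E)^{-1}$. Hence, by (a), $\|G^0_{NN}-R\|_w\prec K^{-1/4}$.

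Step 3. Put $\phi'=\phi_N+B_{NF}G_F\phi_F$, and define $\psi'$ in the same way. By (14) and (H4), $\|w^{-1/2}(\phi'-\phi_N)\|\prec K^{-1/4}$. Block inversion gives
$$(G^0\phi)_N=G^0_{NN}\phi',\qquad\psi^\top G^0\phi=\psi_F^\top G_F\phi_F+\psi'^\top G^0_{NN}\phi'.$$
Since $w>K$ on $F$, part (a) shows that $\|(G^0\phi)_F\|\prec K^{-1/2}$. The same bound holds for the Hilbert–Schmidt norm of the rows and columns of $G^0$ indexed by $F$. Together with Step 2, this proves (b).

Step 4. Let $v=R\mathbf 1$ and $S=\{j:|q_j|\le\eta\}$. On $S$ we have $1=(q_j-\mathrm i)v_j-(Bv)_j$. Multiplying by $\omega_j^{-1/2}$ and taking norms over $S$ gives, w.o.p.,
$$\sqrt{c/2}\le\sqrt{2\eta}\,\|v\|+\|M\|\big(\sqrt\eta\,\|v\|+\|w^{1/2}v\|\big).$$
By (a), $\|M\|\,\|w^{1/2}v\|\prec\eta^{-1/4}$. Thus $\|v\|\ge c'\eta^{-1/2}$ w.o.p. for every $\delta$, which proves (c). ∎

We will combine (c) with the elementary bound
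$$|\cos\theta-\mu\sin\theta|^{-1}\le\frac{1+2|\mu|}{\operatorname{Im}\mu},\qquad\operatorname{Im}\mu>0.\tag{15}$$
To see it, write $\Delta=\cos\theta-\mu\sin\theta$. Then $|\sin\theta|\le|\Delta|/\operatorname{Im}\mu$ and $|\cos\theta|\le|\Delta|+|\mu\sin\theta|$, while $|\sin\theta|+|\cos\theta|\ge1$.

## Appendix C: Proof of the speckle properties

*Proof of Proposition 2.* Step 1 (convergence). Apply Lemma 1 to $V_{2K}$, with $B=A_{2K}-p\mathbf 1\mathbf 1^\top$, $\sigma=0$ and $\mathcal F=\{\mathbf 1\}$. Poisson tail bounds give (H1) and the hypothesis of part (c). They also give $\sum_{l\in F}1/q_l\prec K^{-1/2}$, because this sum is centered by symmetry.

Given the labels, the terms with $l\notin\{j,j'\}$ in (H2)–(H4) are independent. They are centered, except when $j=j'$ in (H3). In that case their total mean is $p(1-p)\sum_{l\in F}1/q_l+O(1/K)$. Hoeffding's inequality therefore proves (H2)–(H4). Summing Lemma 1(b) over dyadic scales gives
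$$\sup_{K'\ge K}\big(\|R_{K'}-R_K\|_{\rm HS}+\|R_{K'}\mathbf 1-R_K\mathbf 1\|+|\mu_{K'}-\mu_K|\big)\prec K^{-1/4}.\tag{16}$$
By Lemma 1(a), (c) and (15), $|\Delta_K|^{-1}\prec1$. Hence
$$\begin{gathered}\|\Gamma_K\|_w+\|w^{1/2}h_K\|\prec1,\\ \sup_{K'\ge K}\big(\|\Gamma_{K'}-\Gamma_K\|_{\rm HS}+\|h_{K'}-h_K\|\big)\prec K^{-1/4}.\end{gathered}\tag{17}$$
The Borel–Cantelli lemma gives almost sure convergence, with error at most $K^{-1/5}$ for large $K$. Also $\|\Gamma\|_{\rm HS}+\|h\|\le K$ w.o.p., which bounds all moments. This proves (a).

Step 2 (form of the limit). By (6), $\Gamma_K^\top=\Gamma_K$ and
$$\Gamma_K-\Gamma_K^*=2\mathrm i\Gamma_K^*\Gamma_K=2\mathrm i\Gamma_K\Gamma_K^*.$$
These identities extend by continuity to $\cos\theta=0$ and then to $\Gamma$. So $\Gamma$ is compact and normal, its nonzero eigenvalues have the form $1/(\nu-\mathrm i)$ with $\nu$ real, and its eigenspaces have real bases. We call these numbers $\nu$ the *levels*.

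Take $\eta=K^{1/10}$. W.o.p. some label lies in $[\eta,2\eta]$. By (13), the normal matrices $(H_K-\mathrm i\eta)^{-1}$ and $\operatorname{diag}(q-\mathrm i\eta)^{-1}$ differ in norm by $O_\prec(\eta^{-5/4})$. Thus $H_K$ has an eigenvalue in $[\eta/2,3\eta]$. By (16), the real part of $\lim R_{K'}$ has a positive eigenvalue of order $1/\eta$.

Almost surely this holds for all large $K$, so that real part has infinitely many positive eigenvalues. The same argument gives infinitely many negative ones. Since $\Gamma-\lim R_{K'}$ has rank at most one, the levels of $\Gamma$ are unbounded in both directions.

Step 3 (simplicity). Fix a bounded interval with rational endpoints and an integer $r\ge2$. Let $\mathcal E$ be the event that the interval contains exactly one distinct level, of multiplicity $r$. It suffices to show that $\mathbb P(\mathcal E)=0$.

Add a node $o$, with a label $q$ uniform on $\{M+1,\ldots,2M\}$ and independent Bernoulli$(p)$ edges. Denote the objects of the enlarged model by a superscript $+$. Up to isomorphism, its law has density $N_M/(\rho M)$ with respect to the original law, where $N_M$ counts the nodes with labels in $(M,2M]$. This density tends to $1$ in $L^1$. The event $\mathcal E$ can be approximated by events depending on a single $V_K$, and these are unaffected once $M\ge K$. Therefore
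$$\mathbb P(\mathcal E\setminus\mathcal E^+)\to0\qquad(M\to\infty).\tag{18}$$

Let $b_j$ be the indicator of the edge $oj$, minus $p$. Block inversion in (6) gives $\Gamma_K^+=\Gamma_K+\gamma_Kv_Kv_K^\top$, where
$$v_K=e_o+\Gamma_Kb+\alpha h_K,\qquad\gamma_K^{-1}=q+p-\mathrm i-b^\top\Gamma_Kb-2\alpha b^\top h_K-\frac{\alpha}{\Delta_K}.$$
These formulas extend to $\cos\theta=0$ by continuity.

For fixed $M$, Step 1 gives $|\gamma_K|^{-1}\prec1$. On the other hand, $\gamma_K=(\Gamma_K^+)_{oo}$ is eventually within $K^{-1/5}$ of its limit $\gamma$, by absolute continuity of the enlarged law. Hence $\gamma\ne0$ almost surely. Given the original model, $\Gamma_Kb$ converges in mean square to $\Gamma b:=\sum_jb_j\Gamma e_j$, by Hilbert–Schmidt convergence. Thus
$$\Gamma^+=\Gamma+\gamma vv^\top,\qquad v=e_o+\Gamma b+\alpha h.$$

On $\mathcal E$, let $\tau$ be the multiple eigenvalue of $\Gamma$, and fix a real unit eigenvector $u$ for it. Then $u^\top v=\tau u^\top b+\alpha u^\top h$. Choose $j$ with $u_j\ne0$ and condition on the other entries of $b$. This shows that $u^\top v\ne0$ with conditional probability at least $\min(p,1-p)$.

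In that case, every solution of $\Gamma^+u'=\tau u'$ satisfies
$$0=u^\top(\Gamma^+-\tau)u'=\gamma\,(u^\top v)(v^\top u').$$
So $\ker(\Gamma^+-\tau)=\{u'\in\ker(\Gamma-\tau):v^\top u'=0\}$. This space has dimension $r-1\ge1$, so $\mathcal E^+$ fails. We obtain $\mathbb P(\mathcal E\setminus\mathcal E^+)\ge\min(p,1-p)\,\mathbb P(\mathcal E)$, and (18) proves (b).

Step 4 (unequal marks). Let $\mathcal C$ consist of two adjacent nodes with label $q\in\{2,3\}$ and an isolated node with label $0$. Apply (5) to $\mathcal C$. The vector $(1,-1,0)$ gives the level $q+1$, with mark zero.

If $\cos\theta\ne0$, put $c=p-\tan\theta/(\pi\rho)$. The other two levels are the eigenvalues of
$$\begin{pmatrix}q-1&0\\0&0\end{pmatrix}+c\begin{pmatrix}2&\sqrt2\\\sqrt2&1\end{pmatrix}.$$
They are distinct, and at least one has a positive mark. One of them equals $q+1$ only if $c(q+2)=q+1$. We choose $q$ so that this fails.

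If $\cos\theta=0$, then $\Gamma_{\mathcal C}$ is the resolvent of the compression of $H_{\mathcal C}$ to $\mathbf 1^\perp$. The only other level is $\nu=(q-1)/3$, with unit vector $u$ proportional to $(1,1,-2)$. Here $(H_{\mathcal C}-\nu)u=c'\mathbf 1$ with $c'\ne0$, and (5) gives the mark $\pi\rho|c'|>0$.

In both cases the levels are simple and the marks are not all equal. Adding an integer to all labels translates the levels and preserves the marks. We use this to place the lowest level in $[0,1)$.

For a large power of two $M$, condition on $V_M=\mathcal C$, an event of positive probability. Hypotheses (H1)–(H4) still hold for $K\ge M$, uniformly in $M$, because the three fixed nodes contribute only $O(1/\eta)$ to (H2). Thus (16) holds with $K=M$ under the conditional law. It follows that $(\Gamma,h)\to(\Gamma_{\mathcal C},h_{\mathcal C})$ in conditional probability as $M\to\infty$. Simple levels and their marks are continuous under this convergence, which proves (c). ∎

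## Appendix D: Estimates for the sampled graph

Fix a compact interval $J\subset\mathcal R$. Estimates involving a single $t\in J$ are uniform in $t$. Let $K$ be the power of two in $(n^{1/10}/2,n^{1/10}]$, and put
$$m=\lfloor nd(t)\rfloor,\qquad q_j=D_j-m,\qquad\bar A=\big(W(s_j,s_l)\big)_{j,l},\qquad B=A-\bar A,$$
$$U=W(1-W),\qquad\sigma(t)=P_t\big(U(t,\cdot)\big),\qquad E_t=m-\sigma(t).$$
The function $\sigma$ is continuous. The *window at $t$* is the labeled graph induced on $N=\{j:|q_j|\le K\}$. The notation $\tilde O$ hides powers of $\log n$, and "negligible" means smaller than every power of $1/n$.

### A. Degree statistics

We use two published facts.

- If $S$ is a sum of independent Bernoulli variables with variance $v>0$, and $\varphi_v$ is the centered Gaussian density of variance $v$, then $\sup_{a\in\mathbb Z}|\mathbb P(S=a)-\varphi_v(a-\mathbb ES)|\le C/v$ for an absolute constant $C$. This is Platonov's local limit theorem; see [18].
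- Let $F_l\ge0$ be functions of independent variables, with each variable entering at most two of them. Then $\mathbb E\prod_lF_l\le\prod_l(\mathbb EF_l^2)^{1/2}$ [19].

As in [20], we apply the second fact to exponentials. Given the positions, Bernstein's inequality then holds, up to constants, for any sum whose $l$th term depends only on the edges at node $l$.

Let $d_n(s)=n^{-1}\sum_lW(s,s_l)$, $v_n(s)=n^{-1}\sum_lU(s,s_l)$ and $v(s)=\int U(s,\cdot)$. By the Hoeffding and Bernstein inequalities on a fine grid, w.o.p.
$$\|d_n-d\|_{C^1}+\|v_n-v\|_\infty\le n^{-1/2}\log n,$$
and every interval $I\subseteq[0,1]$ contains $n|I|+\tilde O(1+\sqrt{n|I|})$ positions. We fix positions with these properties, and write $\mathbb P_s,\mathbb E_s$ for the conditional law and expectation.

For an integer $a$, let $I_a=\{s:|nd_n(s)-a|\le\sqrt n\log^2n\}$. This interval contains $\tilde O(\sqrt n)$ positions. If $s_l\notin I_a$, then $\mathbb P_s(|D_l-a|\le\sqrt n)$ is negligible. In particular, w.o.p.,
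$$|s_j-t|=\tilde O(n^{-1/2})\qquad\text{for all }j\in N.\tag{19}$$

Put $\Lambda_a(\phi)=\sum_l\phi(s_l)\mathbb P_s(D_l=a)$. The local limit theorem gives $\Lambda_a(1)=\tilde O(1)$ for all $a$. This quantity is negligible when $a/n$ is more than $n^{-1/3}$ from the range of $d$.

Now suppose $a/n=d(t_a)$ is at least $n^{-1/3}$ from both $d(0)$ and $d(1)$. For $s_l\in I_a$,
$$\mathbb P_s(D_l=a)=g_a(s_l)+\tilde O(1/n),\qquad g_a(s)=\varphi_{nv(t_a)}\big(a-nd_n(s)\big).$$
The function $g_a$ is unimodal, with height $O(n^{-1/2})$. Integrating by parts against the counting estimate gives
$$\sum_{s_l\in I_a}g_a(s_l)=n\int_{I_a}g_a+\tilde O(n^{-1/4})=\rho(t_a)+\tilde O(n^{-1/4}).\tag{20}$$
Hence $\Lambda_a(\phi)=\rho(t_a)\phi(t_a)+\tilde O(n^{-1/4})$ for $\phi$ bounded in $\mathrm{Lip}$. It follows that
$$\sum_{|a-m|>K}\frac{\Lambda_a(\phi)}{a-m}=P_t(\phi)+\tilde O(n^{-1/4}).\tag{21}$$
Indeed, the main terms form a Riemann sum for the principal value integral of the Lipschitz density $(\rho\phi)\circ d^{-1}$. The $O(n^{2/3})$ values of $a$ near the two ends contribute $\tilde O(n^{-1/3})$.

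**Lemma 2.** Let $\mathcal F$ consist of the samples of polynomially many functions that are bounded in $\mathrm{Lip}$ and may depend on the positions. Then (H1)–(H4) hold with $\sigma=\sigma(t)$, as does the hypothesis of Lemma 1(c). For each such function $\phi$,
$$\sum_{l\in F}\phi(s_l)/q_l=P_t(\phi)+O_\prec(K^{-1/2}).\tag{22}$$

*Proof.* The two counting hypotheses follow from the estimates on $\Lambda_a(1)$ and Bernstein's inequality.

Let $1\le\eta\le K$ and $|g(q)|\le2/(\eta+|q|)$. Let $Y_l$ be uniformly bounded and depend on at most two edges, both at $l$. We claim that
$$\sum_lY_l\,g(q_l)=\sum_l\mathbb E_sY_l\;\mathbb E_sg(q_l)+O_\prec(\eta^{-1/2}).\tag{23}$$
The summands are $O(1/\eta)$, and their second moments total at most $C\sum_a\Lambda_a(1)g(a-m)^2=\tilde O(1/\eta)$. So the left side is within $O_\prec(\eta^{-1/2})$ of its mean.

By the local limit theorem, conditioning on two edges changes $\mathbb P_s(D_l=a)$ by $O(1/n)$. The change is negligible if $s_l\notin I_a$. Factorizing the expectations therefore costs $\tilde O(n^{-1/2})\sum_{a=0}^n|g(a-m)|=\tilde O(n^{-1/2})$. This proves (23).

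Take $g(q)=1/(\eta+|q|)$ or $g(q)=\mathbf 1_{|q|>K}/q$, and take $Y_l$ to be $B_{jl}B_{lj'}$, $B_{jl}\phi(s_l)$ or $\phi(s_l)$. For $l\notin\{j,j'\}$, the respective means are $\delta_{jj'}U(s_j,s_l)$, $0$ and $\phi(s_l)$. The remaining terms are $O(1/\eta)$. Now (21) and (23) give (H2), (H4) and (22). They also give (H3) with $P_t(U(s_j,\cdot))$ in place of $\sigma(t)$, and (19) allows the replacement. ∎

### B. Reduction to the window

**Lemma 3.** Define $R_K,\mu_K,h_K,\Gamma_K$ by (5), using the window at $t$ and the parameters $\rho(t),p(t),\theta(t)$. Put $G=(L-E_t-\mathrm i)^{-1}$. For every signal $x$,
$$\|G\|_w+\|h_K\|\prec1,\qquad\|G-\Gamma_K\|_{\rm HS}+\|G\mathbf x_n-\widehat x(t)h_K\|\prec K^{-1/4}.$$

*Proof.* Step 1. Let $\mathcal X=\{x,W(\cdot,t),W(\cdot,s_1),\ldots,W(\cdot,s_n)\}$. Apply Lemmas 1 and 2 to the functions in $\mathcal X$ and their images under $(I-\mathcal K_t)^{-1}$.

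By (19), $H_{NN}$ and $H_K$ differ entrywise by $\tilde O(n^{-1/2})$, so $\|R-R_K\|_w\prec n^{-1/2}$. Also $\phi(s_j)=\phi(t)+\tilde O(n^{-1/2})$ on $N$. Hence, for $\phi,\psi$ in this family,
$$\begin{gathered}\|G^0\phi^{(n)}-\phi(t)R_K\mathbf 1\|\prec K^{-1/4},\\
\psi^{(n)\top}G^0\phi^{(n)}=P_t(\psi\phi)+\pi\rho\mu_K\psi(t)\phi(t)+O_\prec(K^{-1/4}).\end{gathered}\tag{24}$$
Lemma 1(a), (c) and (15) also give $|\mu_K|+|\Delta_K|^{-1}+\|h_K\|\prec1$.

Step 2. For $x'\in\mathcal X$, define $\tilde y$ by (11), with $x'$ in place of $x$ and $\mu=\mu_K$. It is a combination of two members of the family with coefficients $O_\prec(1)$, so (24) applies to it. Use (24) with $\psi=W(s_j,\cdot)$ for each $j$, together with (12). Since $G^{-1}=(G^0)^{-1}-\bar A$, we obtain
$$G^{-1}G^0\tilde y^{(n)}=\tilde y^{(n)}-\bar AG^0\tilde y^{(n)}=x'^{(n)}+\mathbf e,\qquad\|\mathbf e\|_\infty\prec K^{-1/4}.$$
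Therefore
$$Gx'^{(n)}=G^0\tilde y^{(n)}-G\mathbf e.\tag{25}$$

Step 3. By (25), $\|w^{1/2}Gx'^{(n)}\|\prec1+K^{-1/4}\|G\|_w$, simultaneously for $x'\in\mathcal X$. The columns of $\bar A$ are samples of members of $\mathcal X$. Moreover,
$$G=G^0+G\bar AG^0,\qquad\|G^0\phi\|_1\prec\|w^{-1/2}\phi\|\quad\text{for all vectors }\phi.$$
Thus $\|G\|_w\prec1+K^{-1/4}\|G\|_w$. Since $\|G\|_w$ is finite, this gives $\|G\|_w\prec1$. Returning to (25), and using (24) and (12), we get
$$\|Gx'^{(n)}-\widehat{x'}(t)\,h_K\|\prec K^{-1/4}.\tag{26}$$

Step 4. By (24),
$$\bar AG^0=W(\cdot,t)^{(n)}(R_K\mathbf 1)^\top+E,$$
where every row of $E$ has norm $O_\prec(K^{-1/4})$. Hence
$$\|GE\|_{\rm HS}\le\|Gw^{1/2}\|\,\|w^{-1/2}E\|_{\rm HS}\prec K^{-1/4}.$$
The envelope of $W(\cdot,t)$ at $t$ is $e^{-\mathrm i\theta}\kappa=\alpha$. By (26) and Lemma 1(b), $G=G^0+G\bar AG^0$ is therefore within $O_\prec(K^{-1/4})$ of $R_K+\alpha h_K(R_K\mathbf 1)^\top=\Gamma_K$ in Hilbert–Schmidt norm. ∎

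### C. The law of the window

**Lemma 4.** Up to isomorphism, the window at $t$ is within total variation distance $O(n^{-1/10})$ of $V_K$ in the local model with parameters $\rho(t),p(t)$. For fixed $t\ne t'$, the same bound holds jointly for the two windows and two independent local models.

*Proof.* We treat two windows, centered at $m$ and $m'$. The case of one window is identical. Let $\mathcal I=\{l:s_l\in I_m\cup I_{m'}\}$. For large $n$ the two intervals are disjoint. Up to negligible probability, each window contains only nodes from its own interval.

Condition on all edges inside $\mathcal I$. W.o.p., each degree inside $\mathcal I$ is within $\tilde O(n^{1/4})$ of its mean. The full degrees of the nodes in $\mathcal I$ are now independent, because they use disjoint sets of remaining edges. For $s_l\in I_m$ and $|q|\le K$, the local limit theorem gives
$$\mathbb P_s(D_l=m+q\mid\text{edges inside }\mathcal I)=g_m(s_l)+\tilde O(n^{-3/4}).$$
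The same holds at $m'$.

At a total variation cost of $\tilde O(Kn^{-1/4})$, we may thus assign labels independently of each other and of the edges inside $\mathcal I$. Node $l$ receives each label $|q|\le K$ with probability $g_m(s_l)$, respectively $g_{m'}(s_l)$, and otherwise stays out of the window.

By Le Cam's Poisson coupling, replacing the label counts by independent Poisson variables costs at most
$$\sum_{s_l\in I_m}\big((2K+1)g_m(s_l)\big)^2=\tilde O(K^2n^{-1/2})$$
for the first window, and similarly for the second. By (20), changing the means to $\rho(t)$ and $\rho(t')$ costs $\tilde O(Kn^{-1/4})$. Changing the edge probabilities within the windows to $p(t)$ and $p(t')$ costs $\tilde O(K^2n^{-1/2})$. The total is $O(n^{-1/10})$. ∎

## Appendix E: Proofs of the convergence results

We first locate the eigenvalues. W.o.p., the $k$th smallest degree is $nd(k/n)+\tilde O(\sqrt n)$ for all $k$. As in [6], the Hoffman–Wielandt inequality and $\|A\|_{\rm HS}^2\le n^2$ give
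$$\sum_k\big(\lambda_k-nd(k/n)\big)^2=\tilde O(n^2).$$
By monotonicity, a deviation of $n^{3/4}$ at an interior index would force deviations of $n^{3/4}/2$ at $cn^{3/4}$ neighboring indices. This contradicts the last bound. Hence, w.o.p.,
$$|\lambda_k-nd(k/n)|\le n^{3/4}\tag{27}$$
for all $k/n$ in any fixed compact subset of $(0,1)$.

*Proof of Theorem 1.* Apply Lemma 3 simultaneously at the $O(n)$ points $t=d^{-1}(m/n)$, $m\in\mathbb Z$, of a slightly larger compact interval in $\mathcal R$. For $k/n\in J$, choose $m=\lfloor\lambda_k\rfloor$ and put
$$\xi_{n,k}=\operatorname{Re}\big[(\lambda_k-E_t-\mathrm i)\,\mathbf u_k^\top h_K\big].$$
This does not depend on $x$. Since $|\lambda_k-E_t|\le C$, we have $\xi_{n,k}\prec1$. As $\widehat{\mathbf x}_n(k)$ and $\widehat x(t)$ are real,
$$\widehat{\mathbf x}_n(k)=(\lambda_k-E_t-\mathrm i)\,\mathbf u_k^\top G\mathbf x_n=\widehat x(t)\,\xi_{n,k}+O_\prec(n^{-1/40}).$$
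By (27) and Hölder continuity, $\widehat x(t)=\widehat x(k/n)+O(n^{-1/8})$. The Borel–Cantelli lemma finishes the proof. ∎

*Proof of Theorem 2.* Step 1 (moments). Let $J'\subset\mathcal R$ be a compact interval and $t\in J'$. Put $\Xi=\|G\|_{\rm HS}+\|G\mathbf x_n\|$. Couple the window to a local model using Lemma 4, and embed both graphs in a common $\ell^2$ space with the windows identified. By Lemma 3 and (17), outside an event of probability $O(n^{-1/10})$,
$$\|G-\Gamma\|_{\rm HS}+\|G\mathbf x_n-\widehat x(t)h\|\le n^{-1/50}.\tag{28}$$
Also $\Xi\prec1$, and $\Xi\le C\sqrt n$ deterministically, so each moment of $\Xi$ is at most $n^{o(1)}$. Use Cauchy–Schwarz on the exceptional event and Proposition 2(a) on its complement. This yields, for every $b$,
$$\sup_{n}\ \sup_{t\in J'}\ \mathbb E\,\Xi^b<\infty.\tag{29}$$

Step 2 (one and two windows). Let $\Phi\ge0$ be bounded and continuous, and suppose its support in $t$ lies in the interior of $J'$. Write $\Phi_k$ for the $k$th summand in (8). Define
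$$Y_n(t)=\sum_k\chi(\lambda_k-E_t)\,\Phi_k,$$
$$Y(t)=\sum_k\chi(\nu_k)\,\Phi\big(t,|\widehat x(t)|\zeta_k,\ldots,|\widehat x(t)|\zeta_{k+r}\big).$$

The operators in (28) are normal, and the nonzero eigenvalues of $\Gamma$ are simple. Hence, on bounded intervals, the numbers $\lambda_k-E_t$ and their rank-one eigenprojections approach the levels of $\Gamma$ and their eigenprojections. Since
$$|\widehat{\mathbf x}_n(k)|=|(\lambda_k-E_t-\mathrm i)\,\mathbf u_k^\top G\mathbf x_n|,$$
the absolute coefficients approach $|\widehat x(t)|$ times the corresponding marks.

Every level has $r$ successors by Proposition 2(b), and the relevant indices satisfy $k/n\to t$ by (27). Thus $Y_n(t)\to Y(t)$ in law. For $t\ne t'$, Lemma 4 gives joint convergence to independent variables.

Step 3 (averaging). We have $Y_n(t)\le C\|G\|_{\rm HS}^2$. By (29), first and mixed second moments converge and are uniformly bounded. Dominated convergence then gives
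$$\int_{J'}Y_n(t)\,d'(t)\,dt\longrightarrow\int_{J'}\mathbb EY(t)\,d'(t)\,dt\qquad\text{in mean square}.$$
The integer translates of $\chi$ sum to one, and $\sigma$ is continuous. Hence, on the event (27), uniformly over $k$ with $\Phi_k\ne0$,
$$n\int_{J'}\chi(\lambda_k-E_t)\,d'(t)\,dt=1+o(1).$$
Since $d'=1/\rho$, this proves (8) with $J=J'$ for the present $\Phi$. For now, (7) is read as a finite measure. Linearity removes the condition $\Phi\ge0$.

Step 4 (stationarity and general test functions). Taking $\Phi$ to depend only on $t$ shows that the measure (7) has mass one for almost every $t$.

Each $t_*\in\mathcal R$ admits a signal whose envelope is nonzero near $t_*$, namely the real or the imaginary part of $(I-\mathcal K_{t_*})1$. For this signal, we may divide the arguments of $\Phi$ by $|\widehat x(t)|$. Shifting all coefficient indices by one does not change the limit of the empirical average. A countable determining family of test functions now gives stationarity for almost every $t$.

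Since $\mathcal R$ is open and has full measure, continuous cutoffs in $t$ extend (8) to every bounded continuous $\Phi$ and every interval $J$. This proves (b).

Next, for every $b$,
$$\sum_k\chi(\lambda_k-E_t)\,|\widehat{\mathbf x}_n(k)|^b\le C_b\,\Xi^{b+2}.$$
Integrating as in Step 3 shows that $n^{-1}\sum_{k/n\in J}|\widehat{\mathbf x}_n(k)|^b$ is bounded in probability for compact $J\subset\mathcal R$. Similarly, Proposition 2(a) bounds all moments of $Z_0^t$, locally uniformly in $t$. Truncating $\Phi$ proves (c).

Step 5 (normalization and nondegeneracy). For bounded $\phi$, Hoeffding's inequality gives $\|n^{-1}L\phi^{(n)}-(\mathcal L\phi)^{(n)}\|_\infty\to0$ almost surely. Since $\|L/n\|\le2$, induction gives
$$n^{-1}\mathbf x_n^\top(L/n)^b\mathbf x_n\to\langle x,\mathcal L^bx\rangle\qquad(b\ge0).$$
Thus $n^{-1}\sum_k\widehat{\mathbf x}_n(k)^2\delta_{\lambda_k/n}$ converges weakly to the spectral measure of $x$. Comparing this with part (c), (27) and Proposition 1(c) gives
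$$\widehat x(t)^2\,\mathbb E(Z_0^t)^2=\widehat x(t)^2\qquad\text{for almost every }t.$$
The signals of Step 4 yield $\mathbb E(Z^t_0)^2=1$. Finally, Proposition 2(c) and stationarity give $\mathbb P(Z_0^t\ne Z_1^t)>0$. This completes (a). ∎

*Proof of Theorem 3.* (a) For $f\in BV(J)$, let $\mathcal U_f(t)$ be its anchored signature on $[t_0,t]$. The ordinary signature satisfies $d\mathbf s=\mathbf s(\mathsf X\,df+\mathsf T\,dt)$. By (1),
$$\mathcal U_f'=\mathcal U_f\,e^{f\mathsf X}\mathsf Te^{-f\mathsf X}=\mathcal U_f\sum_{b\ge0}\frac{f^b}{b!}\,\mathsf Y_b.$$
Each coordinate of $\mathcal U_f(t_1)$ is therefore a finite linear combination of integrals
$$\int_{t_0<\tau_1<\dots<\tau_j<t_1}f(\tau_1)^{b_1}\cdots f(\tau_j)^{b_j}\,d\tau.$$

Put $m_b=|\widehat x|^bM_b$. Apply Theorem 2(c) with $\Phi(t,z_0,z_1)=\int_0^1((1-v)z_0+vz_1)^b\,dv$. For each $t\in J$, this gives
$$\int_{t_0}^tf_n^b\longrightarrow\int_{t_0}^tm_b\qquad\text{in probability}.\tag{30}$$
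The incomplete cells at the ends contribute $o(1)$, by Theorem 1. So the positive measures $f_n^b\,dt$ converge weakly in probability to $m_b\,dt$, and their products converge as well. The boundary of the simplex is null for the limiting product measure. Hence the iterated integrals converge to those of (9).

(b) Order words lexicographically with $\mathsf X>\mathsf T$. The leading word of $\mathsf Y_{b_1}\cdots\mathsf Y_{b_j}$ is $\mathsf X^{b_1}\mathsf T\cdots\mathsf X^{b_j}\mathsf T$, so these products are linearly independent. The coefficient of $\mathsf Y_0^j\mathsf Y_b$ in $\mathcal U(t_1)$ is
$$\frac1{j!\,b!}\int_J(t-t_0)^j\,m_b(t)\,dt.$$
These moments determine each $m_b$ almost everywhere. Since $M_1=\mathbb EZ_0^t>0$ depends only on $W$, they determine the continuous function $|\widehat x|=m_1/M_1$.

(c) The variation limit follows from Theorem 2(c) with $\Phi=|z_1-z_0|$, and it is positive by Theorem 2(a).

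By Theorem 2(a), the variable $(1-v)Z_0^t+vZ_1^t$, with $v$ uniform on $[0,1]$, is nonconstant. So $M_2>M_1^2$ almost everywhere, and $m_2>m_1^2$ on a set of positive measure. If $\mathcal U(t_1)=\mathbf s_f^\circ$, the argument of (b) gives $f=m_1$ and $f^2=m_2$ almost everywhere, which is impossible.

Finally, any fixed subsequence has a further subsequence along which (30) holds almost surely for $b=1,2$ and all $t$. An $L^2$ limit $f$ would again satisfy $f=m_1$ and $f^2=m_2$. ∎

*Proof of Corollary 1.* (a) Let $J$ be a finite union of disjoint compact intervals in $\mathcal R$. By Theorem 2, the normalized energy at the indices $k/n\in J$ tends to $\int_J\widehat x^2$, and the normalized sum of fourth powers is bounded in probability. By Cauchy–Schwarz, removing $o(n)$ indices changes that energy by $o_{\mathbb P}(1)$. Exhaust $\mathcal R$ by such sets and use (4).

(b) Given the sample and the eigenvectors up to sign, the increments are independent and centered. Their maximum modulus tends to zero by Theorem 1. Their cumulative variance tends in probability to $\int_{t_0}^t\widehat x^2$ by Theorem 2, uniformly in $t$ by monotonicity. The invariance principle for triangular arrays under the Lindeberg condition gives the claim. ∎
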